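# Computational Limits on Optimizing the Sampling Distribution in Stochastic Sensor Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many sensors must be drawn with replacement before a good sampling distribution for the Kalman filter can be computed efficiently. A distribution is scored by a fixed quantile of the largest eigenvalue of the error covariance, and it is compared with the best distribution for the same instance. For a pool that spans an $m$-dimensional state space, the procedure of Calle and Bopardikar needs about $4m\ln m$ draws. We prove worst-case lower bounds for all polynomial-time procedures as $m\to\infty$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. With $(1-\eta)m\ln m$ draws and $\eta>0$ fixed, no procedure comes within a factor $2^m$ of the best distribution, even if the latter is allowed only $m/\ln m$ draws. With $\kappa m\ln m$ draws and $\kappa>1$ fixed, the factor is at least $\kappa/(\kappa-1)$ and at least $1+\Omega(\kappa^{-1/2})$. Two semi-definite programs attain a constant factor for every $\kappa>1$, and the factor $1+O(\kappa^{-1/2})$ for large $\kappa$. The threshold $m\ln m$ and the rate $\kappa^{-1/2}$ are therefore sharp.

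## I. Introduction

Choosing sensors for a Kalman filter is a combinatorial problem, and its usual error metrics are not submodular [6]. Calle and Bopardikar [1] replaced it with a continuous problem. They draw $n_s$ sensors independently from a distribution $p$, bound the error covariance with the Ahlswede–Winter inequality [3], and choose $p$ to minimize the bound.

At confidence $1-\delta$, their procedure is feasible only if $n_s>4\varrho^*\ln(2m/\delta)$. By the Kiefer–Wolfowitz theorem [4], their parameter $\varrho^*$ is the dimension spanned by the candidate sensors. A spanning pool thus needs about $4m\ln m$ draws, even when few of its sensors matter. In [2], the same authors refine the inequality and conjecture that an algorithm exists for significantly smaller sample sizes. Related bounds for randomized experimental design appear in [10].

The logarithm in matrix concentration is usually explained by the coupon collector [5]. If each of $m$ sensors is indispensable, then about $m\ln m$ draws are needed. This example places no limit on the *optimization* of $p$, because every distribution fails on it and the best one is obvious. It leaves open whether a sharper inequality, or a different method, could find a good distribution whenever one exists.

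Known hardness results do not settle this question. Deterministic sensor selection is NP-hard [6] and has no constant-factor approximation [7]. Strong inapproximability is also known for experimental design under partition constraints [8]. Under a plain cardinality constraint, however, deterministic selection becomes easy well before $m\ln m$ sensors: a budget of order $m/\epsilon^2$ permits a $(1+\epsilon)$-approximation in polynomial time [9]. We show that the search for a sampling distribution stays hard up to a budget that is larger by a factor of order $\ln m$.

*Contributions:* Our lower bounds concern worst-case instances with $m\to\infty$, and they assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

First, we show that no efficient procedure has a meaningful guarantee with $(1-\eta)m\ln m$ draws. The result also covers the other two selection types of [1], provided that the number of partitions is at most $\eta^2m/32$ and the expected number of redraws is polynomial.

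Second, we show that a factor $1+\epsilon$ requires $\Omega(m\ln m/\epsilon^2)$ draws for small fixed $\epsilon$. This holds even when every sensor has unit signal-to-noise ratio.

Third, we confirm that both bounds are tight by a short application of standard tools. Asymptotically, the constant $4$ of [1] can be lowered to $1$ and no further. At $n_s=\kappa m\ln m$ with $\kappa$ large, the relative loss of [1] can be $\kappa^{-1/3}$. It can be reduced to order $\kappa^{-1/2}$ and no further.

*Paper Organization:* Section II defines the model and the questions. Section III states the results, and Section IV compares them with the procedure of [1]. Section V lists open problems. The reductions are in the Appendix.

## II. Problem Formulation

### A. Notation

We write $[n]=\{1,\dots,n\}$, and $\Delta^n$ is the probability simplex. The extreme eigenvalues of a symmetric matrix are $\overline\lambda(\cdot)$ and $\underline\lambda(\cdot)$, and $\preceq$ is the semi-definite order. All inputs and fixed parameters are rational.

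### B. System Model

We use the model of [1]. The state $x_{(t)}\in\mathbb R^m$ evolves as
$$x_{(t+1)}=Ax_{(t)}+w_{(t)},\qquad w_{(t)}\sim\mathcal N(0,Q),\quad Q\succ0.$$
The pool consists of $n_c$ distinct candidates $(c_i,\sigma_i^2)$. Each selected copy of candidate $i$ reports $c_i^Tx_{(t)}$ in independent Gaussian noise of variance $\sigma_i^2>0$.

**Assumption 1.** Every pair $(A,c_i^T)$ is detectable.

### C. Kalman Filter

Let $\mathcal Z_i=\sigma_i^{-2}c_ic_i^T$ and $M(p)=\sum_ip_i\mathcal Z_i$. A selection $\mathcal S$ is a sequence of candidates, and its information matrix is $\Theta_{\mathcal S}=\sum_{i\in\mathcal S}\mathcal Z_i$. The filtered error covariance follows the recursion
$$P\mapsto f(P,\Theta_{\mathcal S}):=\big((APA^T+Q)^{-1}+\Theta_{\mathcal S}\big)^{-1}.$$
It converges to the same limit $P_{\mathcal S}$ from every positive definite initial value.

All our hard instances have $A=0$. Then Assumption 1 holds, and $P_{\mathcal S}=(Q^{-1}+\Theta_{\mathcal S})^{-1}$ is reached in one step. The lower bounds therefore apply to both the time-dependent and the steady-state problems of [1].

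### D. Selection Types

A *homogeneous* policy makes $n_s$ independent draws from one distribution $p\in\Delta^{n_c}$.

A *heterogeneous* policy splits the pool into $K$ parts and runs an independent homogeneous policy in each, with $n_s$ draws in total. We let the designer choose the parts.

A *constrained* policy repeats a homogeneous policy until the selection respects given caps on the multiplicities. The number of repetitions is $N$.

### E. Problem Statement

Fix $\delta\in(0,1)$ throughout.

**Definition 1.** The *score* of a policy is the least $\tau$ such that $\mathbb P[\overline\lambda(P_{\mathcal S})\le\tau]\ge1-\delta$. The infimum of the scores of homogeneous policies with $n_s$ draws is $J^*(n_s)$.

The quantity minimized in [1] is an upper bound on the score.

**Definition 2.** A procedure has *ratio $r$ at level $\kappa$* if, on every instance with $m$ sufficiently large and $n_s=\lceil\kappa m\ln m\rceil$, it returns a distribution of score at most $rJ^*(n_s)$. It is *efficient* if it runs in polynomial time. It may use randomness and fail with probability $1/3$.

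**Problem 1.** At which levels does an efficient procedure have a constant ratio?

**Problem 2.** How quickly can the ratio approach one as the level grows?

## III. Main Results

### A. Below the Threshold

**Theorem 1.** *Fix $\eta\in(0,1)$. For instances with $A=0$ and $m$ sufficiently large, it is NP-hard to distinguish the following cases.*

*(Y) Some homogeneous policy with $\lfloor m/\ln m\rfloor$ draws satisfies*
$$\mathbb P[\overline\lambda(P_{\mathcal S})\le2]\ge1-1/m.$$

*(N) Every heterogeneous policy with $1\le K\le\eta^2m/32$ parts and $n_s\le(1-\eta)m\ln m$ draws satisfies*
$$\mathbb P[\overline\lambda(P_{\mathcal S})\le2^{m+1}]\le\exp(-m^{\eta/5}).$$

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fix $\eta\in(0,1)$. No efficient procedure returns, on all instances with large $m$, a policy with at most $(1-\eta)m\ln m$ draws and score at most*
$$2^m\,J^*(\lfloor m/\ln m\rfloor).$$
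*The policy may be homogeneous, heterogeneous with $K\le\eta^2m/32$, or constrained with $\mathbb E[N]$ bounded by a fixed polynomial in $m$.*

*Proof.* Run the procedure on an instance of Theorem 1. Reject if its output violates the limits on $n_s$ or $K$. Otherwise simulate the policy polynomially many times, ignoring the caps if it is constrained. Accept if some simulated selection satisfies $Q^{-1}+\Theta_{\mathcal S}\succeq2^{-m-1}I$.

In case (Y), we have $J^*(\lfloor m/\ln m\rfloor)\le2$. If the procedure succeeds, each simulation passes with probability at least $(1-\delta)/\mathbb E[N]$, where $N=1$ for unconstrained policies. In case (N), each passes with probability at most $\exp(-m^{\eta/5})$. This separates the cases with bounded error. ∎

**Remark 1.** Some linear bound on $K$ is necessary. The hard instances have fewer than $2m$ candidates. Placing each in its own part selects them all and gives $\overline\lambda(P_{\mathcal S})\le2$.

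**Remark 2.** The instances of Theorem 1 have polynomial bit length but exponentially large signal-to-noise ratios. As in [11], [12], the reduction encodes a hard problem in whether a vector lies in the span of selected vectors. The additional requirement here is that any policy that does not solve the hard problem must pay the coupon collector's cost in almost every dimension.

### B. Above the Threshold

**Definition 3.** A pair $(\kappa,r)$ is *hard* if, given an instance with $A=0$ and $n_s=\lceil\kappa m\ln m\rceil$, together with a number $\tau$, it is NP-hard to distinguish the following cases for large $m$.

(Y) $J^*(n_s)\le\tau$.

(N) Every $p\in\Delta^{n_c}$ satisfies $\mathbb P[\overline\lambda(P_{\mathcal S})\le r\tau]\le(1-\delta)/2$.

**Theorem 2.**

*(i) The pair $(\kappa,r)$ is hard whenever $\kappa\ge1$ and $1\le r<\kappa/(\kappa-1)$, where $1/0=\infty$.*

*(ii) There are absolute constants $\zeta,\kappa_0>0$ such that $(\kappa,1+\zeta/\sqrt\kappa)$ is hard for every $\kappa\ge\kappa_0$. This holds even when $Q=I$, $c_i\in\{0,\pm1\}^m$, and $\sigma_i^2=\|c_i\|^2$.*

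**Corollary 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. No efficient procedure has a constant ratio at a level $\kappa\le1$. At a level $\kappa>1$, every efficient procedure has ratio at least*
$$\max\Big\{\frac{\kappa}{\kappa-1},\ 1+\frac a{\sqrt\kappa}\Big\},$$
*where $a>0$ is an absolute constant.*

*Proof.* For $\kappa<1$, apply Corollary 1 and the fact that $J^*$ is nonincreasing. For a hard pair $(\kappa,r)$, a procedure of ratio $r$ would separate the two cases, since $\mathbb P[\overline\lambda(P_{\mathcal S})\le r\tau]$ can be estimated by simulation. Take $a=\min\{\zeta,\kappa_0^{-1/2}\}$. For $1<\kappa<\kappa_0$, the first term of the maximum exceeds $1+1/\kappa\ge1+a/\sqrt\kappa$. ∎

**Remark 3.** The mechanism behind (ii) is an economy of scale. To receive $s\ln m$ readings with failure probability about $1/m$, a sensor needs about $(s+\sqrt{2s})\ln m$ draws in expectation. The safety margin is concave in $s$. Minimizing the total margin is therefore a concave minimization problem, and it can encode vertex cover.

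### C. A Matching Sampling Distribution

The upper bound uses the matrix inequality of [1], without the constraints $\mathcal Z_j\preceq\rho M(p)$ imposed there. Consider the program
$$
\max_{\lambda,\,X,\,y\in\Delta^{n_c}}\lambda\quad\text{s.t.}\quad X\succeq\lambda I,\quad
\begin{bmatrix}Q^{-1}+n_sM(y)-X&Q^{-1}A\\A^TQ^{-1}&X+A^TQ^{-1}A\end{bmatrix}\succeq0.\tag{1}
$$
We mix its solution with a Kiefer–Wolfowitz design. Mixing with such a design is a standard exploration device in linear bandits [13].

> **Algorithm 1** (for $\nu:=m\ln(m/\delta)/n_s<1$)
>
> 1. Solve (1) to obtain $(\lambda^*,X,y)$.
> 2. Find $g\in\Delta^{n_c}$ with $\mathcal Z_j\preceq mM(g)$ for all $j$. Such a $g$ exists by [4].
> 3. Let $\beta\in(0,1)$ solve $1-\beta+\beta\ln\beta=\nu$, and put $\gamma=\nu/(1-\beta)\in(0,1)$.
> 4. Return $p=(1-\gamma)y+\gamma g$.

**Theorem 3.** *Under Assumption 1, if $n_s>m\ln(m/\delta)$, then Algorithm 1 returns a distribution of score at most $J^*(n_s)/\beta$. Moreover, $\beta\ge1-\sqrt{2\nu}$.*

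*Proof.* For $X\succ0$, a Schur complement and the matrix inversion lemma turn the block constraint of (1) into
$$X\preceq(AX^{-1}A^T+Q)^{-1}+n_sM(y).\tag{2}$$
Every selection $\mathcal T$ of $n_s$ sensors gives a feasible point, with $y$ its vector of frequencies and $X=P_{\mathcal T}^{-1}$. Hence $\lambda^*>0$ and $1/\lambda^*\le J^*(n_s)$.

Let $Z_1,\dots,Z_{n_s}$ be the information matrices of the draws, and let $G=M(g)$. On the range of $G$, define $Y_i=G^{-1/2}Z_iG^{-1/2}/m$, so that $0\preceq Y_i\preceq I$. With $t=\ln(1/\beta)$, convexity of the exponential gives
$$\ln\mathbb Ee^{-tY_i}\preceq\mathbb Ee^{-tY_i}-I\preceq-(1-\beta)\mathbb EY_i.$$
Independent symmetric random matrices satisfy $\mathbb E\operatorname{tr}\exp\sum_i W_i\le\operatorname{tr}\exp\sum_i\ln\mathbb Ee^{W_i}$ [5, Lemma 3.4]. Including one deterministic summand, we obtain
$$\mathbb E\operatorname{tr}\exp\Big((1-\beta)n_s\mathbb EY_1-t\sum_iY_i\Big)\le m.$$
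By Markov's inequality, with probability at least $1-\delta$,
$$t\Theta_{\mathcal S}\succeq(1-\beta)n_sM(p)-\nu n_sG=(1-\beta-\nu)n_sM(y)=t\beta n_sM(y).$$

On this event, multiply (2) by $\beta$. Since $Q/\beta\succeq Q$, the matrix $U=(\beta X)^{-1}$ satisfies $f(U,\Theta_{\mathcal S})\preceq U$. The recursion is monotone, so $P_{\mathcal S}\preceq U\preceq(\beta\lambda^*)^{-1}I$. The last claim follows from $1-\beta+\beta\ln\beta\ge(1-\beta)^2/2$. ∎

At level $\kappa$, we have $\nu\to1/\kappa$ as $m\to\infty$. Algorithm 1 needs two semi-definite programs, so it is polynomial in the same sense as the procedure of [1]. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the answer to Problem 1 is thus exactly $\kappa>1$, and the answer to Problem 2 is $1+\Theta(\kappa^{-1/2})$.

**Remark 4.** One can instead round $n_sy$ by the method of [9]. The last step of the proof then gives a deterministic selection within a factor $1+\epsilon$ of the best, once $n_s$ is of order $m/\epsilon^2$. For budgets between $Cm$, with $C$ a large constant, and $(1-\eta)m\ln m$, the combinatorial problem is approximable. Corollary 1 shows that its continuous replacement is not.

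## IV. Numerics

This section evaluates closed-form expressions and involves no simulation.

We first give an instance on which the procedure of [1] can be solved by hand. Let $A=0$, let the candidates be $(e_j,1)$ for $j\in[m]$, and let
$$Q^{-1}=\operatorname{diag}(1,n_s+1,\dots,n_s+1).$$
Then $1/\overline\lambda(P_{\mathcal S})$ equals one plus the number of draws of sensor 1. The best distribution has $p_1=1$.

The procedure of [1] maximizes $(1-\epsilon)p_1$ subject to $p_j\ge4\ln(2m/\delta)/(n_s\epsilon^2)$ for all $j$. Fix $\kappa>4$, let $m\to\infty$, and suppose that its search over $\epsilon$ is exact. It then maximizes $(1-\epsilon)(1-4/(\kappa\epsilon^2))$, which gives $\kappa\epsilon^3+4\epsilon=8$. Hence $\epsilon\le2\kappa^{-1/3}$ and
$$1-p_1=\frac4{\kappa\epsilon^2}\ge\kappa^{-1/3}.$$
Its true ratio on this instance tends to $1/p_1\ge1+\kappa^{-1/3}$.

The limiting ratios are as follows.

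| $\kappa$ | Lower bound $\kappa/(\kappa-1)$ | Guarantee of Algorithm 1 | Procedure of [1] on this instance |
|---|---|---|---|
| 1.5 | 3.00 | 9.87 | infeasible |
| 2 | 2.00 | 5.36 | infeasible |
| 4 | 1.33 | 2.62 | infeasible |
| 10 | 1.11 | 1.70 | 2.84 |
| 100 | 1.01 | 1.16 | 1.33 |

## V. Conclusion

The sample size $m\ln m/\epsilon^2$ enters stochastic sensor selection through a concentration inequality. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it is also the worst-case price of efficiently finding a distribution within $1+\epsilon$ of the best. The threshold for any constant factor is $m\ln m$, with leading constant one.

We have not determined the exact ratio at a given level $\kappa>1$. It is also open whether the number of draws in case (Y) of Theorem 1 can be reduced to $m^{1-\Omega(1)}$.

## Appendix

### A. Known Results

A monotone formula uses only AND and OR gates. A set of variables *satisfies* it if the formula is true when exactly those variables are true.

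**Fact 1** (Dinur and Safra [14]). Given a monotone formula with $q$ leaves and an integer $k\ge1$, it is NP-hard to distinguish whether some satisfying set has size at most $k$, or every satisfying set has size greater than $\lceil\ln q\rceil^6k$. (They prove the larger gap $2^{(\log q)^{1-o(1)}}$.)

**Fact 2** (see [15]). There is $\theta\in(0,1)$ such that, given a 3-regular graph and an integer $k$, it is NP-hard to distinguish $\mathrm{vc}\le k$ from $\mathrm{vc}>(1+\theta)k$. Here $\mathrm{vc}$ is the size of a smallest vertex cover.

**Fact 3** (Dubhashi and Ranjan [16]). Throw balls independently into bins, possibly with different distributions. The indicators of empty bins are negatively associated. In particular, the number $Y$ of empty bins in a fixed set satisfies $\mathbb P[Y\le\mathbb EY/2]\le e^{-\mathbb EY/8}$.

In each reduction we assume that the input is sufficiently large, since bounded inputs can be decided by enumeration.

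### B. Proof of Theorem 1

Take an instance of Fact 1 with variables in $[q]$, and put $L=\lceil\ln q\rceil^3$. We may assume $L^2k<q$, since otherwise the second case of Fact 1 is impossible.

*Buckets.* We first amplify the gap by hashing, in the spirit of the disperser argument of Umans [17]. Choose a prime $\pi\in[q,2q]$. For each $(\alpha,\alpha')\in\mathbb Z_\pi^2$, define the bucket
$$H=\big\{i\in[q]:(\alpha i+\alpha'\bmod\pi)<\lceil\pi/(Lk)\rceil\big\}.$$
There are $B=\pi^2$ buckets, counted with multiplicity. For a uniformly random bucket, the events $\{i\in H\}$ are pairwise independent. Their common probability lies in $[1/(Lk),2/(Lk)]$. The union bound and Chebyshev's inequality give two properties.

- **(H1)** A set of at most $k$ variables meets at most $2B/L$ buckets.
- **(H2)** A set of more than $L^2k$ variables is disjoint from at most $B/L$ buckets.

*The instance.* Turn the formula into a two-terminal network, with AND as series composition and OR as parallel composition. Its edges $e\in[q]$ correspond to the leaves, and edge $e$ carries a variable $i(e)$. A set $X$ satisfies the formula exactly when the edges with $i(e)\in X$ connect the terminals $\mathsf s$ and $\mathsf t$. This is the usual way to obtain a span program from a formula [18]. Orient the edges arbitrarily.

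Let $b=q^{\lceil48/\eta\rceil}$. The state has one coordinate for each node other than $\mathsf t$, and $b$ coordinates for each bucket. Thus
$$Bb\le m\le Bb+q\le8q^2b,\qquad q\le m^{\eta/48}.\tag{3}$$
Let $x_1$ be the coordinate of $\mathsf s$, and set
$$\Gamma=2^{m+3},\quad\Lambda=\Gamma\,m\,q!\,b^{q^2},\quad A=0,\quad Q=\operatorname{diag}(\Gamma,1,\dots,1).$$

Write $\omega_{\mathsf s}=x_1$ and $\omega_{\mathsf t}=0$. For every other node $u$, let $\omega_u$ be $\Lambda$ times its coordinate. Let $\xi_{H,j}$ be $\Lambda$ times coordinate $j\in[b]$ of bucket $H$. There are two kinds of sensors, all with noise variance $\Lambda^{-2}$.

- Each pair $(H,j)$ has a *coordinate sensor*, which reads $\xi_{H,j}$.
- Each edge $e=(u,v)$ has a *link sensor*, which reads
$$\omega_u-\omega_v+\sum_{H\ni i(e)}\ \sum_{j=1}^bj^{\,e}\,\xi_{H,j}.\tag{4}$$

These sensors are distinct, and the instance has bit length polynomial in $q$.

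*Completeness.* Let $X$ be a satisfying set with $|X|\le k$. Call a sensor *required* if it is a link sensor or belongs to a bucket that meets $X$.

Suppose that all required sensors are drawn. Take a simple path from $\mathsf s$ to $\mathsf t$ whose labels lie in $X$. Add the readings (4) along the path with the appropriate signs, and subtract the $\xi$ terms using the coordinate sensors. The result is $x_1$ plus noise. All coefficients have absolute value at most $qb^q$, so
$$(P_{\mathcal S})_{11}\le(m+q)(qb^q)^2\Lambda^{-2}\le1.$$
The complementary diagonal block of $P_{\mathcal S}$ is at most $I$, because $P_{\mathcal S}\preceq Q$. The norm of a positive semi-definite matrix is at most the sum of the norms of its two diagonal blocks. Hence $\overline\lambda(P_{\mathcal S})\le2$.

By (H1), the number $R$ of required sensors is at most $2Bb/L+q\le3m/L$. Sample uniformly from them $\lfloor m/\ln m\rfloor$ times. The probability of missing one is at most
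$$R\exp\big(-\lfloor m/\ln m\rfloor/R\big)\le m\exp\big(-L/(4\ln m)\big).$$
This is at most $1/m$, since $L\ge\ln^3q$ and $\ln m=O_\eta(\ln q)$. Case (Y) follows.

*Soundness.* Case (N) is a consequence of the next lemma.

**Lemma 1.** *Suppose that every satisfying set has size greater than $L^2k$. Make independent draws using at most $\eta^2m/32$ different distributions. Suppose that the expected total number of draws of coordinate sensors is at most $(1-\eta)m\ln m$. Then $\overline\lambda(P_{\mathcal S})\ge2^{m+2}$ with probability at least $1-\exp(-m^{\eta/5})$.*

*Proof.* Call a coordinate sensor *light* if its expected number of draws is at most $(1-\eta/2)\ln m$ and its probability in each draw is at most $\eta/4$. The first condition excludes at most
$$\frac{1-\eta}{1-\eta/2}\,m\le(1-\eta/2)m$$
sensors. The second excludes at most $(4/\eta)(\eta^2m/32)=\eta m/8$. By (3), at least $3\eta m/8-q\ge\eta Bb/4$ sensors are light.

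Call a bucket *light* if it has at least $\eta b/8$ light sensors. At least $\eta B/8$ buckets are light.

Since $1-z\ge e^{-z/(1-z)}$ on $[0,1)$, a light sensor is missed with probability at least
$$m^{-(1-\eta/2)/(1-\eta/4)}\ge m^{-1+\eta/4}.$$
By (3), the expected number of missed sensors in a light bucket is at least $(\eta/64)m^{5\eta/24}$, which exceeds $2q$. By Fact 3, every light bucket has at least $q$ missed sensors, except with probability
$$B\exp\big(-(\eta/512)m^{5\eta/24}\big)\le\exp(-m^{\eta/5}).$$
Assume that this event holds. We construct a state at which every selected sensor has noiseless reading zero.

Let $X$ be the set of variables that lie in no light bucket. It is disjoint from at least $\eta B/8>B/L$ buckets. By (H2), $|X|\le L^2k$, so $X$ does not satisfy the formula. Put $\omega_u=1$ on the nodes connected to $\mathsf s$ by edges with labels in $X$, and $\omega_u=0$ elsewhere. Then $\omega_{\mathsf s}=1$ and $\omega_{\mathsf t}=0$.

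Every edge $e=(u,v)$ with $\omega_u\ne\omega_v$ has $i(e)\notin X$. Assign it to one light bucket that contains $i(e)$. In each light bucket $H$, choose a set $F_H\subseteq[b]$ of $q$ missed positions, and solve the following equations for $e\in[q]$:
$$\sum_{j\in F_H}j^{\,e}\xi_{H,j}=\begin{cases}\omega_v-\omega_u,&e=(u,v)\text{ is assigned to }H,\\0,&\text{otherwise.}\end{cases}$$
The coefficient matrix is a Vandermonde matrix with rescaled columns, so it is a nonsingular integer matrix. Cramer's rule gives $|\xi_{H,j}|\le q!\,b^{q^2}$. Set all remaining $\xi_{H,j}$ to zero.

Every link sensor and every selected coordinate sensor now reads zero. The corresponding state $x$ has $x_1=1$, and its other coordinates have absolute value at most $1/(\Gamma m)$. Therefore $\|x\|\ge1$ and
$$x^TP_{\mathcal S}^{-1}x=x^TQ^{-1}x\le2/\Gamma.$$
It follows that $\overline\lambda(P_{\mathcal S})\ge\Gamma/2=2^{m+2}$. ∎

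### C. Proof of Theorem 2(i)

Choose $\eta\in(0,1/3)$ so small that
$$\frac{1-2\eta}{1-(1-3\eta)/\kappa}>r.\tag{5}$$
Start with the $m$-dimensional instance of Appendix B, and let $n_s=\lceil\kappa(m+1)\ln(m+1)\rceil$. Add one independent state coordinate with process variance $\Gamma$. Add one sensor that reads this coordinate with noise variance $2n_s$. If the new sensor is drawn $N_0$ times, the new coordinate has error variance
$$\frac2{2/\Gamma+N_0/n_s}.\tag{6}$$
Put $\tau=2/(1-2\eta)$.

Suppose that a satisfying set of size at most $k$ exists. Give probability $1-\eta$ to the new sensor, and spread the rest uniformly over the required sensors. With probability $1-o(1)$, all required sensors are drawn and $N_0\ge(1-2\eta)n_s$. Hence $J^*(n_s)\le\tau$.

Suppose instead that all satisfying sets have size greater than $L^2k$, and fix $p$. If the expected number of draws of old sensors is at most $(1-\eta)m\ln m$, then the proof of Lemma 1 applies to the old coordinates. It gives $\overline\lambda(P_{\mathcal S})>r\tau$ with probability $1-o(1)$.

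Otherwise $\mathbb EN_0/n_s\le1-(1-\eta)/\kappa+o(1)$. By Chebyshev's inequality, the denominator in (6) is at most $1-(1-3\eta)/\kappa$ with probability $1-o(1)$. By (5), the variance (6) then exceeds $r\tau$. Both estimates are uniform in $p$. ∎

### D. Proof of Theorem 2(ii)

Take an instance of Fact 2. Delete each $K_4$ component and reduce $k$ by three for each deletion, which preserves the gap. Let $n$ be the number of remaining vertices. Since $n/2\le\mathrm{vc}\le n$, we may assume $n/2\le k\le n$.

**Lemma 2.** *If $z\in[0,1]^n$ satisfies $z_u+z_v\ge1$ on every edge, then $\sum_v\sqrt{z_v}\ge\mathrm{vc}$.*

*Proof.* The sum is concave, so it attains its minimum at an extreme point of this polytope. Every extreme point has entries in $\{0,\frac12,1\}$ [19]. Let $V_1$ and $V_{1/2}$ be the sets of vertices with values $1$ and $\frac12$.

By Brooks' theorem [20], the graph is 3-colorable. The set $V_1$, together with the two smallest color classes of $V_{1/2}$, is a vertex cover. Its size is at most $|V_1|+\frac23|V_{1/2}|\le\sum_v\sqrt{z_v}$. ∎

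*The instance.* Set
$$\zeta=\theta/20,\qquad d=\lceil24/\zeta^2\rceil,\qquad\phi=2k/(5n)\in[1/5,2/5].$$
A *copy* of the graph has a cell of $d$ state coordinates for each vertex and each edge. Its dimension is $D=5dn/2$. The instance consists of $b=D^{\lceil2/\zeta\rceil}$ disjoint copies, so $m=bD$ and $D\le m^{\zeta/2}$. Each copy has three kinds of sensors.

- The *point sensors* are the coordinate vectors of the vertex cells.
- The *star group* of a vertex $v$ consists of all $\pm1$ vectors on the $4d$ coordinates of $v$ and its three edges.
- The *edge group* of an edge consists of all $\pm1$ vectors on its $d$ coordinates.

Each vector is zero elsewhere. Take $A=0$, $Q=I$, and $\sigma_i^2=\|c_i\|^2$. Since $d$ is constant, the instance has polynomial size. Each draw adds one to the trace of $\Theta_{\mathcal S}$, and
$$\overline\lambda(P_{\mathcal S})=1/(1+\underline\lambda(\Theta_{\mathcal S})).$$

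Define
$$\ell=\frac{n_s}{\kappa m},\qquad s=\kappa-(\phi+\zeta)\sqrt{2\kappa},\qquad s'=\kappa-(\phi+2\zeta)\sqrt{2\kappa}.$$
Then $\ln m\le\ell\le\ln m+o(1)$. Below, $\kappa$ is fixed and exceeds a sufficiently large absolute constant $\kappa_0$, while $m\to\infty$.

**Lemma 3.** *If $\mathrm{vc}\le k$, then some distribution gives $\underline\lambda(\Theta_{\mathcal S})\ge s\ell$ with probability $1-o(1)$.*

*Proof.* Take a vertex cover $X$ of size exactly $k$. In every copy, use the point sensors of the vertices in $X$, the star groups of the vertices outside $X$, and the edge groups of the edges with both ends in $X$. Because $X$ is a cover, the supports of these point sensors and groups partition the coordinates. The point sensors account for a fraction $\phi$ of them.

Put $w_1=(1+\zeta)\sqrt{2\kappa}$ and $w_2=\zeta\sqrt{2\kappa}$. Give each used point sensor an expected count of $(s+w_1)\ell$. Give each used group on $d'\in\{d,4d\}$ coordinates an expected count of $\mu=d'(s+w_2)\ell$, shared equally among its members. These counts sum to $\kappa m\ell=n_s$, so they define a distribution.

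For large $\kappa$ we have $w_1\le\zeta\kappa$. By the Chernoff bound, a used point sensor receives fewer than $s\ell$ draws with probability at most
$$\exp\Big(-\frac{w_1^2\ell}{2(s+w_1)}\Big)\le m^{-1-\zeta}.$$

For a used group, let $W$ be the sum of $cc^T$ over its draws, restricted to its support. Its information matrix is $W/d'$. For a unit vector $x$, the quantity $x^TWx$ is a sum of $n_s$ independent nonnegative variables, and its mean is $\mu$. A uniform sign vector satisfies $\mathbb E(x^Tc)^4\le3$, so the second moments of the summands total at most $3\mu$.

Put $t=d'w_2\ell/2$. The Chernoff method, with $e^{-z}\le1-z+z^2/2$ for $z\ge0$, gives
$$\mathbb P[x^TWx\le\mu-t]\le e^{-t^2/(6\mu)}\le e^{-d\zeta^2\ell/12}\le m^{-2}.\tag{7}$$
Here we used $s+w_2\le\kappa$.

Except with probability $e^{-\mu/3}\le m^{-2}$, the group has at most $2\mu$ draws, and then $\|W\|\le2d'\mu$. Apply (7) on a net of the unit sphere with radius $t/(4d'\mu)$. The size of this net is bounded independently of $m$. Moving to the nearest net point changes $x^TWx$ by at most $t$. Hence $W\succeq(\mu-2t)I=d's\ell I$, except with probability $O(m^{-2})$.

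A union bound over at most $m$ point sensors and groups finishes the proof. ∎

**Lemma 4.** *If $\mathrm{vc}>(1+\theta)k$, then every distribution satisfies*
$$\mathbb P[\underline\lambda(\Theta_{\mathcal S})>s'\ell]\le2\exp\big(-m^{\zeta/2}/(\kappa+1)\big).$$

*Proof.* Replace the number of draws by a Poisson variable of mean $n_s$. This variable is at least $n_s$ with probability at least $1/2$, and further draws preserve the event. It therefore suffices to prove the bound in the Poisson model without the factor 2. In that model, the sensor counts are independent Poisson variables.

The expected number of draws per copy averages $D\kappa\ell$. Thus at least $b/(\kappa+1)$ copies have an expected count of at most $D(\kappa+1)\ell$. We claim that each such copy has a coordinate $j$ with
$$\mathbb P[(\Theta_{\mathcal S})_{jj}\le s'\ell]\ge m^{-1+\zeta}.\tag{8}$$
The lemma follows from this claim, since the copies are independent and $bm^{-1+\zeta}\ge m^{\zeta/2}$.

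Fix such a copy, and suppose that (8) fails for all its coordinates. Let $y_v\ell$ be the expected contribution of the star group of $v$ to each diagonal entry in its support. Define $y_e$ in the same way for an edge group. Let $\mu_v\ell$ be the smallest expected count of a point sensor of $v$. Put
$$t_v=\mu_v+y_v,\qquad t_e=y_u+y_v+y_e\quad\text{for }e=\{u,v\}.$$
The expected count of the copy equals the expected trace of its block. Hence
$$\sum_vt_v+\sum_et_e\le\frac{5n}2(\kappa+1).\tag{9}$$
Write $\hat s=s'-1$.

*Edge cells.* If $t_e\le\hat s$, Markov's inequality gives the event in (8) probability at least $1/s'\ge1/\kappa$. Thus $t_e>\hat s$. Since also $t_e\ge y_u+y_v$, we have
$$t_e\ge\hat s+h_e,\qquad h_e:=\max\{0,y_u+y_v-\hat s\}.\tag{10}$$

*Vertex cells.* Let $r_v=\max\{0,\hat s-y_v\}$. We show that
$$\mu_v\ge r_v+(1-\zeta)\sqrt{2r_v}-3.\tag{11}$$
If $r_v<1$, the right side is negative. Suppose that $1\le r_v\le\kappa$ and that (11) fails.

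By Markov's inequality, the star group contributes at most $(y_v+1)\ell$ with probability at least $1/(y_v+1)\ge1/\kappa$. For an integer $i\ge1$ and a mean $\mu\ge i$, Stirling's bound and $\ln(1+z)\ge z-z^2/2$ give
$$\mathbb P[\mathrm{Poi}(\mu)=i]\ge\frac1{e\sqrt i}\exp\Big(-\frac{(\mu-i)^2}{2i}\Big).$$
Take $i=\lfloor r_v\ell\rfloor$ and $\mu=(r_v+(1-\zeta)\sqrt{2r_v})\ell$, which exceeds $\mu_v\ell$. By stochastic domination, the point sensor of mean $\mu_v\ell$ receives at most $r_v\ell$ draws with probability at least $m^{-(1-\zeta)^2-o(1)}$. This estimate is uniform over $r_v\in[1,\kappa]$.

The two events are independent, and $y_v+1+r_v=s'$. Since $(1-\zeta)^2<1-\zeta$, they imply (8) for large $m$. This contradiction proves (11). In particular,
$$t_v\ge\hat s+(1-\zeta)\sqrt{2r_v}-3.\tag{12}$$

*A fractional cover.* Every edge $e=\{u,v\}$ satisfies $r_u+r_v+h_e\ge\hat s$. Therefore
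$$z_v=\min\Big\{1,\ \Big(r_v+\sum_{e\ni v}h_e\Big)\Big/\hat s\Big\}$$
satisfies the hypothesis of Lemma 2. By subadditivity of the square root and the inequality $2\sqrt{2h}\le h+2$,
$$\sqrt{2\hat s}\,\mathrm{vc}\le\sum_v\sqrt{2r_v}+2\sum_e\sqrt{2h_e}\le\sum_v\sqrt{2r_v}+\sum_eh_e+3n.$$
Summing (10) and (12) now gives
$$\sum_vt_v+\sum_et_e\ge\frac{5n}2(\hat s-3)+(1-\zeta)\sqrt{2\hat s}\,\mathrm{vc}.$$
Combine this with (9) and $\mathrm{vc}>(1+\theta)k$ to obtain
$$(\phi+2\zeta)\sqrt{2\kappa}+5\ge(1-\zeta)(1+\theta)\phi\sqrt{2\hat s}.\tag{13}$$
On the other hand,
$$(1-\zeta)(1+\theta)\phi\ge\phi+(\theta-2\zeta)/5=\phi+3.6\,\zeta.$$
As $\kappa\to\infty$, we have $\hat s/\kappa\to1$ uniformly in $\phi$. Thus (13) is false for all $\kappa$ above an absolute constant. This proves the claim. ∎

Finally, as $m\to\infty$,
$$\frac{1+s\ell}{1+s'\ell}=\frac s{s'}-o(1),\qquad\frac s{s'}\ge1+\zeta\sqrt{2/\kappa}.$$
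We can therefore compute a rational $\tau$ with
$$\frac1{1+s\ell}\le\tau\qquad\text{and}\qquad\Big(1+\frac\zeta{\sqrt\kappa}\Big)\tau<\frac1{1+s'\ell}.$$
Lemma 3 gives case (Y) of Definition 3, and Lemma 4 gives case (N). ∎

## References

[1] C. I. Calle and S. D. Bopardikar, "A concentration-based approach for optimizing the estimation performance in stochastic sensor selection," arXiv:2303.07903, 2023.

[2] C. I. Calle and S. D. Bopardikar, "Matrix concentration inequalities for sensor selection," arXiv:2403.06032, 2024.

[3] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[4] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[5] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[6] H. Zhang, R. Ayoub, and S. Sundaram, "Sensor selection for Kalman filtering of linear dynamical systems: Complexity, limitations and greedy algorithms," *Automatica*, vol. 78, 2017.

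[7] L. Ye, N. Woodford, S. Roy, and S. Sundaram, "On the complexity and approximability of optimal sensor selection and attack for Kalman filtering," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[8] N. Bansal and Y. Xu, "Hardness of A/E-design under partition constraints," arXiv:2608.05468, 2026.

[9] Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang, "Near-optimal discrete optimization for experimental design: A regret minimization approach," *Math. Program.*, vol. 186, 2021.

[10] G. Rizk, I. Colin, A. Thomas, and M. Draief, "Refined bounds for randomized experimental design," arXiv:2012.15726, 2020.

[11] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *J. Comput. Syst. Sci.*, vol. 54, 1997.

[12] A. Jadbabaie, A. Olshevsky, G. J. Pappas, and V. Tzoumas, "Minimal reachability is hard to approximate," *IEEE Trans. Autom. Control*, vol. 64, 2019.

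[13] S. Bubeck, N. Cesa-Bianchi, and S. M. Kakade, "Towards minimax policies for online linear optimization with bandit feedback," in *Proc. COLT*, 2012.

[14] I. Dinur and S. Safra, "On the hardness of approximating label-cover," *Inf. Process. Lett.*, vol. 89, 2004.

[15] M. Chlebík and J. Chlebíková, "Complexity of approximating bounded variants of optimization problems," *Theor. Comput. Sci.*, vol. 354, 2006.

[16] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Struct. Algorithms*, vol. 13, 1998.

[17] C. Umans, "Hardness of approximating $\Sigma_2^p$ minimization problems," in *Proc. FOCS*, 1999.

[18] M. Karchmer and A. Wigderson, "On span programs," in *Proc. Structure in Complexity Theory*, 1993.

[19] G. L. Nemhauser and L. E. Trotter, "Properties of vertex packing and independence system polyhedra," *Math. Program.*, vol. 6, 1974.

[20] R. L. Brooks, "On colouring the nodes of a network," *Proc. Cambridge Philos. Soc.*, vol. 37, 1941.
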